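# Evolution Strategies Can Be Exponentially Faster at Low Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank evolution strategies (ES) such as EGGROLL replace dense Gaussian weight perturbations with rank-$r$ ones in order to run efficiently on GPUs. Existing theory measures what this replacement loses. We ask whether it gains anything: can a low-rank population learn a task in fewer episodes than a dense one, however the dense one is tuned? For normalised recurrent networks of width $n$ in the ordered phase, trained from right-or-wrong rewards on words of length $T$, the gain is exponential. We prove that: (1) dense Gaussian ES needs $e^{\Omega(T)}$ episodes on parity, recall and other long-range tasks whenever $T\le cn$, under any noise schedule, step sizes and fitness shaping; (2) a rank-two mutant implements any given finite automaton at all lengths, with probability bounded below independently of $n$; and (3) one plain rank-one EGGROLL update with $O(n)$ members solves recall. For $r\le cn$, the number of episodes needed to handle every length is $e^{\Theta(r)}$.

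## 1 Introduction

Evolution strategies train a network by scoring randomly perturbed copies of its weights (Salimans et al., 2017). They need no backpropagation through time, which makes them appealing for recurrent models. EGGROLL (Sarkar et al., 2025) makes very large populations affordable by drawing perturbations of low rank. Its authors pretrain a nonlinear recurrent language model this way, an architecture they chose partly for its ability to track state.

The analysis of EGGROLL takes dense Gaussian ES as the target and shows that the low-rank update approaches it. On that view, rank one is a concession to hardware. Yet in the reinforcement learning experiments of Sarkar et al., EGGROLL beats dense ES on seven of sixteen environments and loses on two. We therefore ask the reverse question: *if a dense perturbation cost no more to evaluate than a rank-one perturbation, could there still be a reason to prefer rank one?*

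State tracking provides such a reason. In a wide network, the effects of a dense perturbation average out across neurons, so almost all dense mutants forget their inputs at the same exponential rate. Their rewards are then indistinguishable from coin flips. A low-rank perturbation acts through a few scalar feedback channels, which do not average out at any width. With constant probability, these channels form a working finite automaton.

We turn this into a lower bound for a broad class of adaptive strategies (Theorem 1) and an upper bound with matching dependence on rank (Theorem 2). The advantage also survives averaging over the population. On the recall task, the mean rank-one update has constant size and is itself a solution, while the Gaussian ES gradient is exponentially small (Theorem 3).

## 2 Preliminaries

### 2.1 Recurrent Networks

Let $\mathcal X$ be a finite alphabet. Write $\hat z=\operatorname{unit}(z)=z/\|z\|$, with $\operatorname{unit}(0)=0$. The token embeddings $(e_x)_{x\in\mathcal X}$ and a start vector $e_\star$ are independent $\mathcal N(0,I_n)$ vectors, denoted collectively by $e$. For an entrywise activation $\phi$ and a gain $\gamma>0$, define
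$$\Phi_x(s)=n^{-1/2}\phi(\gamma\sqrt n\,s+e_x).$$
On a word $\mathbf x=x_1\cdots x_T$, the network with recurrent matrix $W\in\mathbb R^{n\times n}$ computes
$$s_0=\hat e_\star,\qquad h_t=\Phi_{x_t}(s_{t-1}),\qquad s_t=\operatorname{unit}(Wh_t),\qquad o(W,\mathbf x)=\operatorname{sign}(v^\top s_T),$$
where $\operatorname{sign}(0)=1$. This is an RNN with root-mean-square normalisation of the recurrent term, a variant of layer normalisation (Ba et al., 2016).

Only $W$ is trained. Its initial value $M$ has independent $\mathcal N(0,1)$ entries and is independent of $(e,v)$. We call $(M,e,v)$ the *initialisation*. Rescaling $W$ by a positive number does not change the network.

### 2.2 Tasks

A task consists of a finite automaton and, for each $T$, a distribution on words of length $T$. The automaton has states $Q$, start state $q_0$, transitions $q\mapsto qx$ and labels $\ell:Q\to\{\pm1\}$. We write $\ell(\mathbf x)$ for the label of the final state. An *episode* draws a fresh word and returns the reward $\ell(\mathbf x)o(W,\mathbf x)$. The fitness $f(W)\in[-1,1]$ is the expected reward.

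A task is *long-range* if $\mathbb E[\ell(\mathbf x)\mid x_2,\dots,x_T]=0$. Examples are:

- **Parity** of uniform bits, and more generally any balanced function of a product of uniform elements of a finite group.
- **Recall** (Bengio et al., 1994). The first token is uniform on $\{+,-\}$ and is the label. The other tokens are independent and uniform on a nonempty set $\mathcal X_0$ of fillers.

The readout $v$ has law $\mathcal N(0,I_n)$. It is independent of the collection formed by $e_\star$ and the embeddings of tokens that can occur after the first position. This allows an independent readout in any task, and the *tied* readout $v=(e_+-e_-)/\sqrt2$ in recall.

### 2.3 Evolution Strategies of Rank $r$

A search matrix of rank $r$ is $E=AB^\top/\sqrt r$, where $A,B\in\mathbb R^{n\times r}$ are independent standard Gaussian matrices. For $r=\infty$, $E$ is itself standard Gaussian. We call $M+\sigma E$ a *mutant*. The mean update is $\sigma^{-1}\mathbb E_E[E\,f(M+\sigma E)]$. Following Sarkar et al., we denote it by $\hat g_{\rm LR}$ at finite rank and by $\nabla_MJ$ at $r=\infty$.

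A *rank-$r$ strategy* has a supply of independent search matrices $E_1,E_2,\dots$. Every matrix that it evaluates, and its final answer, is a finite combination
$$W=c_0M+\sum_{i\ge1}c_iE_i.\tag{1}$$
The coefficients may be any functions of past rewards and an independent random seed. This covers the EGGROLL and Gaussian ES updates with arbitrary step sizes, adaptive $\sigma$, antithetic directions, baselines, fitness shaping, momentum, weight decay, selection and restarts.

## 3 Related Work

### 3.1 Low-Rank Evolution Strategies

Sarkar et al. (2025) prove that $\hat g_{\rm LR}$ approaches $\nabla_MJ$ as the rank grows for a fixed fitness. They also prove this as the dimension grows, when the perturbation vanishes relative to the weights. Our $\sigma$ stays comparable to the weights, as it does in their pretraining experiments.

The closest later work is by Kaya and Hashemi (2026). They compute the finite-rank mean update exactly, show that it can make an optimum repelling, and quantify its extra variance. Kang et al. (2026) compare rank-one and dense weight perturbation in RNNs experimentally. We know of no earlier proof that low rank reduces the number of episodes needed.

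### 3.2 Memory in Random Recurrent Networks

Forgetting in the ordered phase is classical (Jaeger, 2001; Poole et al., 2016). Our lower bound needs more than typical behaviour: it requires an exponentially small failure probability, for every combination (1).

Low-dimensional feedback is known to supply persistent memory when it is designed or trained (Maass et al., 2007; Mastrogiuseppe and Ostojic, 2018). Tao (2013) showed that large random rank-one perturbations create random outlier eigenvalues, and Jeon and Kim (2026) study how reservoir memory varies with rank. Schmidhuber and Hochreiter (1996) observed that guessing weights solves long-lag tasks in small networks. Our results show that dense guessing fails in the wide networks above, while low-rank guessing continues to work.

Our proofs borrow Gaussian conditioning (Bolthausen, 2014), uniform Gaussianity of projections (Bickel et al., 2018) and universality of non-polynomial activations (Leshno et al., 1993). The comparison with uninformative rewards follows statistical query lower bounds (Kearns, 1998). Bounding the chance that random weights contain a small teacher follows Buzaglo et al. (2024).

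## 4 Low-Rank Mutants as Automata

The mechanism is clearest without the base matrix. If $W=ab^\top$ and no $b^\top h_t$ vanishes, then $s_t=y_t\hat a$, where
$$y_1=\operatorname{sign}\big(b^\top\Phi_{x_1}(s_0)\big),\qquad y_{t+1}=\operatorname{sign}\big(b^\top\Phi_{x_{t+1}}(y_t\hat a)\big).\tag{2}$$
The network is exactly a two-state automaton. Its transition table is the sign pattern of $3|\mathcal X|$ jointly Gaussian numbers. Their covariance has a nonsingular limit as $n\to\infty$, so every table retains positive probability.

At rank two the states lie on a circle, which has room for any finite automaton. At rank $r$ there are $r$ channels, and making one or two of them dominate has probability exponentially small in $r$. The main difficulty for the upper bounds is to restore $M$ and control its effect on infinitely many words at once.

## 5 Analysis

*All theorems are proved in Appendices A to D.* Constants $c,C>0$ may depend on $\phi$, $\gamma$ and the automaton, but never on $n$, $r$ or $T$.

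**Assumption 1 (Activation).** The function $\phi$ is nondecreasing, $1$-Lipschitz, $C^1$ outside a finite set and not affine, with $\phi(0)=0$.

This includes ReLU, tanh and clipping to $[-1,1]$.

### 5.1 High-Rank Strategies

**Assumption 2 (Ordered Phase).** For $X\sim\mathcal N(0,1+\gamma^2)$, we have $\chi:=\gamma^2\,\mathbb E\phi'(X)^2/\mathbb E\phi(X)^2<1$.

For ReLU, $\chi=\gamma^2/(1+\gamma^2)$, so every gain is allowed. Clipping at $\gamma=1$ gives $\chi\approx0.81$. Every activation in Assumption 1 qualifies at small enough gain.

**Theorem 1 (Exponential Lower Bound).** *Let Assumptions 1 and 2 hold, let the task be long-range, and let $r\in\mathbb N\cup\{\infty\}$ and $2\le T\le c\min(r,n)$. If a rank-$r$ strategy returns $\widehat W$ after $K$ episodes, then*
$$|\mathbb E f(\widehat W)|\le C(K+1)e^{-cT}.$$
*Moreover, for $2\le T\le cn$ and every $\sigma>0$, we have $\mathbb E\|\sigma\nabla_MJ\|_F^2\le Ce^{-cT}$.*

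The bound holds along the whole training run. No choice of noise scale or step size gets a dense strategy off the plateau in fewer than exponentially many episodes.

### 5.2 Low-Rank Mutants

Call $W$ *exact* if $o(W,\mathbf x)=\ell(\mathbf x)$ for every nonempty word, of any length.

**Theorem 2 (Mutants Implement Automata).** *Let Assumption 1 hold. Fix an automaton, $\sigma>0$ and $\delta\in(0,1)$. There are $c,C$, also depending on $\sigma$ and $\delta$, with the following property. If $n\ge C$ and $2\le r\le cn$, then with probability at least $1-\delta$ over the initialisation,*
$$\mathbb P_E(M+\sigma E\text{ is exact})\ge e^{-Cr}.$$
*The same holds for $r=1$ if the automaton has two states with different labels.*

Thus a population whose size depends on neither width nor word length contains an exact solution with high probability. Rank one suffices for parity, and rank two for every regular language.

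### 5.3 The EGGROLL Update

Using Theorem 2 requires selecting a member of the population, whereas EGGROLL averages over it. For recall, averaging also works.

**Theorem 3 (One Update Solves Recall).** *Let Assumption 1 hold, and consider recall with the tied readout and any odd $T\ge3$. Let $R_i$ be the reward of $M+\sigma a_ib_i^\top$ in one episode, and set*
$$M_1=M+\frac\alpha N\sum_{i=1}^NR_i\,a_ib_i^\top.$$
*For each $\delta\in(0,1)$ there is $C$ such that the following holds when $n\ge C$, $\sigma\ge C$, $N\ge Cn$ and $\alpha\ge C\sqrt n$. With probability at least $1-\delta$, we have $\|\sigma\hat g_{\rm LR}\|_F\ge c$, and $M_1$ answers every recall word of every length correctly.*

For $T$ a small multiple of $n$, the same network and task therefore need $O(n)$ episodes under rank-one EGGROLL and $e^{\Omega(n)}$ under dense ES. Oddness is used because, at even lengths, automata that preserve the bit cancel against automata that flip it at each step.

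### 5.4 Rank Analysis

For a long-range task, let $K^*(r,n)$ be the least budget such that, at every length $T$, some rank-$r$ strategy reaches $\mathbb Ef(\widehat W)\ge1/2$.

**Corollary 4.** *Under Assumptions 1 and 2,*
$$K^*(2,n)\le C,\qquad e^{cr}\le K^*(r,n)\le e^{Cr}\quad(C\le r\le cn),\qquad K^*(\infty,n)\ge e^{cn}$$
*for all sufficiently large $n$.*

*Proof.* For the lower bounds, apply Theorem 1 with $T=\lfloor c\min(r,n)\rfloor$.

For the upper bounds, use Theorem 2 with $\sigma=1$ and $\delta=1/20$. Draw $N=\lceil e^{Cr}\log20\rceil$ mutants, test each on $\lceil20\log(20N)\rceil$ words, and return one that makes no mistake, if there is one. With probability at least $17/20$, an exact mutant is present and every mutant with error rate above $1/20$ is rejected. Hence $\mathbb Ef(\widehat W)\ge0.85\cdot0.9-0.15>1/2$. ∎

## 6 Conclusion

The rank of a perturbation determines which behaviours a population can discover. On long-range tasks in wide recurrent networks, moving towards the Gaussian limit raises the cost of learning exponentially.

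The results have limits. They concern ungated networks with one trained matrix, and the lower bound needs the ordered phase and $T\le c\min(r,n)$. Its rewards are binary and use fresh words. It does not cover real-valued losses, arbitrary shared minibatches or entrywise nonlinear updates such as Adam, although Appendix B treats balanced shared minibatches, where Adam also fails. The constant in Theorem 2 can be very large for large automata or small $\sigma$. We ran no experiments and do not claim that this mechanism explains the reported benchmarks. Whether the averaged update also wins at small constant $\sigma$, or on parity, remains open.

## Appendix A: Notation and Standard Facts

Matrix norms without a subscript are operator norms. For nonzero $z$, we use $\|\operatorname{unit}(z+z')-\operatorname{unit}(z)\|\le2\|z'\|/\|z\|$. Facts F1–F3 are standard (Vershynin, 2018).

**F1.** A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$. For $k\le n$, the singular values of a standard Gaussian $n\times k$ matrix lie in $\sqrt n\pm(\sqrt k+t)$, except with probability $2e^{-t^2/2}$.

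**F2.** Independent centred variables $X_i$ with bounded sub-exponential norms satisfy
$$\mathbb P\Big(\Big|\sum w_iX_i\Big|>t\Big)\le2\exp\big(-c\min(t^2/\|w\|_2^2,\;t/\|w\|_\infty)\big).$$
The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a matrix is at most twice the largest absolute value of its bilinear form on such nets. For a symmetric matrix the quadratic form suffices.

**F3.** Define the width $\operatorname{wd}(S)=\mathbb E\sup_{s\in S}|\xi^\top s|$, where $\xi\sim\mathcal N(0,I_n)$. It is subadditive under unions and Minkowski sums. The Sudakov–Fernique and Chevet inequalities give, for $\lambda$-Lipschitz $\Psi$ and standard Gaussian $B\in\mathbb R^{n\times r}$,
$$\operatorname{wd}(\Psi(S))\le2\lambda\operatorname{wd}(S)+\|\Psi(0)\|,\qquad\mathbb E\sup_{s\in S}\|B^\top s\|\le\operatorname{wd}(S)+\sqrt r\sup_{s\in S}\|s\|.$$

**F4.** For any event $S$, data processing gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(S)\log(1/\mathbb P(S))-\log2$.

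Each $\Phi_x$ is $\gamma$-Lipschitz. If $\|e_x\|\le2\sqrt n$, it maps the unit ball into the ball of radius $L:=\gamma+2$.

We split $M=M'+\hat vm^\top$, where $m=M^\top\hat v$. The vector $m$ is standard Gaussian and independent of $(M',e,v)$.

## Appendix B: Forgetting at High Rank

We first show that the nonlinearity contracts angles throughout a random subspace.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $\rho_1\in(\sqrt\chi,1)$. Let $\mathcal V$ be the range of a standard Gaussian $n\times k$ matrix $G$ independent of $e$, with $2\le k\le cn$. Except with probability $Ce^{-cn}$, all $x\in\mathcal X$ and unit $s,\tilde s\in\mathcal V$ satisfy*
$$\Phi_x(s)\ne0,\qquad\angle(\Phi_x(s),\Phi_x(\tilde s))\le\rho_1\angle(s,\tilde s).$$

*Proof.* For an $n\times3$ matrix $Z$, let $D(Z)$ be the quadratic Wasserstein distance between the empirical law of its rows and $\mathcal N(0,I_3)$. The function $D$ is $n^{-1/2}$-Lipschitz in Frobenius norm. For standard Gaussian $Z$, its mean tends to zero.

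Fix $\eta>0$. For each orthonormal pair $\theta,\theta'\in\mathbb R^k$, F1 gives $D([G\theta,G\theta',e_x])\le\eta$ except with probability $e^{-c\eta^2n}$, for large $n$. Take a union bound over an $\eta$-net of such pairs, of size $(C/\eta)^{2k}$.

If $k/n$ is small enough, F1 also shows that $G/\sqrt n$ is within $\eta$ of its polar factor, which maps $\mathbb R^k$ isometrically onto $\mathcal V$. So, except with probability $Ce^{-cn}$,
$$D([\sqrt n\,s,\sqrt n\,s',e_x])\le C\eta\quad\text{for all }x\text{ and all orthonormal }s,s'\in\mathcal V.$$

Set $\phi'=1$ at its exceptional points. The functions $\phi(\gamma z_1+z_3)^2$ and $\phi'(\gamma z_1+z_3)^2z_2^2$ have at most quadratic growth and are continuous almost everywhere. Their integrals are therefore Wasserstein-continuous at $\mathcal N(0,I_3)$. Given $\epsilon>0$, a small enough $\eta$ yields
$$\|\Phi_x(s)\|^2\ge\mathbb E\phi(X)^2-\epsilon,\qquad\sum_i\phi'(\gamma\sqrt n\,s_i+e_{x,i})^2s_i'^2\le\mathbb E\phi'(X)^2+\epsilon.$$
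Along any unit-speed great circle in $\mathcal V$, the curve $\operatorname{unit}(\Phi_x(\cdot))$ thus has squared speed at most
$$\gamma^2\,\frac{\mathbb E\phi'(X)^2+\epsilon}{\mathbb E\phi(X)^2-\epsilon}.$$
This is at most $\rho_1^2$ for small $\epsilon$. Integrating along the arc from $s$ to $\tilde s$ proves the claim. ∎

**Lemma 2 (Forgetting).** *Let Assumptions 1 and 2 hold. Fix the coefficients in (1) and a possible word $\mathbf x$ of length $2\le T\le c\min(r,n)$. Write $\mathbf x^\circ=x_2\cdots x_T$. Then*
$$\mathbb P\big(o(W,\mathbf x)\ne o(W,\mathbf x^\circ)\big)\le Ce^{-cT}.$$

*Proof.* The claim is trivial if all coefficients vanish, so rescale to $\sum_{i\ge0}c_i^2=1$. Put $k=2T$. Write $s_t^\circ$ for the state after reading $x_2\cdots x_t$.

*Revealing the matrix.* Condition on $(e,v)$ and all left factors $A_i$. Then $W=SG_0$, where $S$ is fixed and $G_0$ is the standard Gaussian matrix obtained by stacking $M$ and the $B_i^\top$. For $r=\infty$, take $S=I$.

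The two runs multiply $W$ by $2T-1$ vectors, each determined by the earlier products. Apply Gram–Schmidt to these vectors, padding when necessary. This gives orthonormal $u_1,\dots,u_k$ whose span contains them all, with $u_j$ determined by $G_0u_1,\dots,G_0u_{j-1}$.

Given the earlier products, $G_0$ is still standard Gaussian on the orthogonal complement of $u_1,\dots,u_{j-1}$. Hence the $G_0u_j$ are independent standard Gaussian vectors. It follows that $Y=W[u_1,\dots,u_k]$ is independent of $(e,v)$ and has the law of the first $k$ columns of $W$.

*The revealed block is nearly isometric.* Conditioning instead on the right factors shows that $Y$ has the law of $G\Gamma^{1/2}$. Here $G$ is standard Gaussian of size $n\times k$ and independent of
$$\Gamma=c_0^2I_k+\sum_{i\ge1}\frac{c_i^2}r\bar B_i\bar B_i^\top,$$
where $\bar B_i$ consists of the first $k$ rows of $B_i$. For $r=\infty$, $\Gamma=I_k$.

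For unit $\theta$, the quantity $\theta^\top\Gamma\theta-1$ is a weighted sum of independent centred $\chi_1^2$ variables. The weights have maximum at most $1/r$ and sum of squares at most $1/r$. By F2, $\|\Gamma-I\|\le\epsilon$ except with probability $2\cdot9^ke^{-c\epsilon^2r}$.

Choose $\rho_1<\rho<1$. By this bound, F1 and Lemma 1, the following hold except with probability $Ce^{-c\min(r,n)}$:

- $Y$ has condition number at most $\rho/\rho_1$;
- its range $\mathcal V$ satisfies the conclusion of Lemma 1.

We may also assume that every $\Phi_x(s_0)$ is nonzero. Indeed, at least half the coordinates of $\sqrt n\,s_0$ lie in $[-\sqrt2,\sqrt2]$. Given $s_0$, each of them independently produces a nonzero activation with probability at least $c$.

*Contraction.* On these events, $s_t$ and $s_t^\circ$ are unit vectors in $\mathcal V$ for $t\ge2$. A linear map enlarges angles by at most its condition number, and all hidden vectors lie in the span of the $u_j$. Thus each further token contracts the angle between the runs by $\rho$, and
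$$\|s_T-s_T^\circ\|\le\pi\rho^{T-2}.$$

Since $v$ is independent of $Y$, its projection onto $\mathcal V$ has squared norm at most $5k$, except with probability $e^{-k}$. The outputs can then differ only if
$$|v^\top s_T^\circ|\le\pi\sqrt{5k}\,\rho^{T-2}.$$
The readout is independent of $s_T^\circ$, so $v^\top s_T^\circ$ is standard normal given any nonzero value of $s_T^\circ$. This last event therefore has probability at most $Ce^{-cT}$. ∎

**Proof of Theorem 1.** Treat the final answer as evaluation number $K+1$. Consider a null experiment that uses the same randomness but returns the rewards
$$R_j^\circ=\ell(\mathbf x^j)\,o(W_j,\mathbf x^{j\circ}).$$
The task is long-range, so $R_j^\circ$ is a uniform sign given the initialisation, all search matrices, the seed and the past. In this experiment, the coefficients of $W_j$ are consequently independent of $(M,(E_i),e,v,\mathbf x^j)$.

Condition on these coefficients and on the word. By Lemma 2, $R_j^\circ$ differs from the true reward of $W_j$ with probability at most $Ce^{-cT}$. The real and null experiments coincide until the first such difference. Their final rewards thus agree except with probability $C(K+1)e^{-cT}$. The final null reward has mean zero, which proves the first claim.

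For the second claim, the long-range property gives
$$|f(W)|\le2\,\mathbb P_{\mathbf x}\big(o(W,\mathbf x)\ne o(W,\mathbf x^\circ)\big).$$
The entries of $E$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\sigma\nabla_MJ\|_F^2\le\mathbb E_Ef(M+\sigma E)^2$. Use $f^2\le|f|$, average over the initialisation and apply Lemma 2. ∎

**Remark (balanced minibatches).** Suppose each evaluation averages the reward over the conditional law of the first token, given a continuation that may be shared across the population. Lemma 2 and the same coupling show that all $K$ evaluations equal zero exactly, except with probability $CKe^{-cT}$. On that event Adam does not move either.

## Appendix C: Automata at Low Rank

The next lemma confines all hidden vectors, for all words, to a set whose Gaussian width does not grow with $n$.

**Lemma 3 (Reachable Set).** *Suppose $\|M'\|\le3\sqrt n$ and $\|e_x\|\le2\sqrt n$ for all $x$. Let $\mathcal U$ be a subspace of dimension at most $r+1$, and set $\Lambda_0=3L+24\gamma|\mathcal X|$. There is a set $\mathcal H$ in the ball of radius $L$, determined by $(\mathcal U,M',e)$, such that $\operatorname{wd}(\mathcal H)\le C\sqrt r$ and:*

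1. *$\Phi_x(s_0)\in\mathcal H$ for every $x$.*
2. *If $h\in\mathcal H$, $z\in M'h+\mathcal U$ and $\|z\|\ge\Lambda_0\sqrt n$, then $\Phi_x(\hat z)\in\mathcal H$ for every $x$.*

*Proof.* Let $\mathcal H_0=\{\Phi_x(s_0):x\in\mathcal X\}$. Given $\mathcal H_j$, let $\mathcal S_j$ be the set of vectors $\hat z$ arising as in item 2 from some $h\in\mathcal H_j$. Put
$$\mathcal H_{j+1}=\mathcal H_0\cup\bigcup_x\Phi_x(\mathcal S_j).$$
These sets increase, and their union $\mathcal H$ satisfies both items.

Every element of $\mathcal S_j$ has the form $u+M'h/\|z\|$ with $u\in\mathcal U$ and $\|u\|\le1+3L/\Lambda_0\le2$. By F3,
$$\operatorname{wd}(\mathcal S_j)\le2\sqrt{r+1}+\frac6{\Lambda_0}\operatorname{wd}(\mathcal H_j),\qquad\operatorname{wd}(\mathcal H_{j+1})\le|\mathcal X|\big(L+2+2\gamma\operatorname{wd}(\mathcal S_j)\big).$$
Therefore $\operatorname{wd}(\mathcal H_{j+1})\le C\sqrt r+\frac12\operatorname{wd}(\mathcal H_j)$. Iteration and monotone convergence finish the proof. ∎

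**Lemma 4 (Features).** *Let Assumption 1 hold, and let $\zeta=(\zeta',(\zeta_x)_{x\in\mathcal X})$ be standard Gaussian with $\zeta'\in\mathbb R^{p+1}$. Every continuous $F:S^p\times\mathcal X\to\mathbb R^p$ is a uniform limit of maps*
$$(\omega,x)\mapsto\mathbb E\big[\psi(\zeta)\,\phi(\gamma\omega^\top\zeta'+\zeta_x)\big]$$
*with $\psi$ a polynomial map. In particular, the random variables $\phi(\gamma\omega^\top\zeta'+\zeta_x)$ for finitely many distinct pairs $(\omega,x)$ are linearly independent.*

*Proof.* Identify $(\omega,x)$ with $w=(\gamma\omega,\mathbf 1_x)$, where $\mathbf 1_x$ is a coordinate vector. By Stone–Weierstrass, $F$ can be approximated by a polynomial in $w$. The last $|\mathcal X|$ coordinates of $w$ sum to one, so this polynomial can be made homogeneous of any sufficiently large degree $j$.

A non-affine Lipschitz function is not a polynomial. Hence, for $Z\sim\mathcal N(0,1)$, the Hermite coefficient
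$$\beta_j=\mathbb E\big[\mathrm{He}_j(Z)\,\phi(\sqrt{1+\gamma^2}\,Z)\big]$$
is nonzero for arbitrarily large $j$. All our vectors $w$ have norm $\sqrt{1+\gamma^2}$. For a multi-index $\nu$ of degree $j$,
$$\mathbb E[\mathrm{He}_\nu(\zeta)\,\phi(w^\top\zeta)]=\beta_j\hat w^\nu.$$
So every homogeneous polynomial of such a degree has the required form.

A linear relation among the random variables would pass to the values of every continuous $F$, and so must be trivial. ∎

**Proof of Theorem 2.** We construct a law $\mathbb Q$ under which the mutant is usually exact, and bound its relative entropy.

*Encoding.* Let $p=\min(r,2)$. Choose distinct codes $\kappa_q\in S^{p-1}$ whose first coordinates satisfy $\ell(q)\kappa_{q,1}\ge1/2$. Choose $\epsilon\le1/10$ so that the closed $\epsilon$-balls around the codes are disjoint. There is a continuous $F$ on $S^p\times\mathcal X$ such that
$$F((0,1),x)=\kappa_{q_0x},\qquad F((\kappa,0),x)=\kappa_{qx}\quad\text{whenever }\|\kappa-\kappa_q\|\le\epsilon.$$
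Take $\psi$ from Lemma 4 with error at most $\epsilon/8$. Put $L_\psi^2=1+\mathbb E\|\psi(\zeta)\|^2$ and $\eta=\epsilon/(20\gamma L_\psi)$.

*The planted law.* Keep the law of the initialisation. Independently draw standard Gaussian $\tilde A,B_0\in\mathbb R^{n\times r}$, and draw $y\sim\mathcal N(0,I_r)$ conditioned on
$$\|y-\sqrt r\,\mathbf 1_1\|\le\sqrt r/10.$$
This ball contains a cube of side $1/5$, so the conditioning event has probability at least $e^{-Cr}$.

A subscript $[p]$ selects the first $p$ columns or coordinates. Let $G=[\tilde A_{[p]},e_\star]$, and let $\zeta_i$ be row $i$ of $[G,(e_x)_x]$. Let $P\in\mathbb R^{n\times p}$ have rows $n^{-1/2}\psi(\zeta_i)^\top$, and replace it by zero if $\|P\|_F>L_\psi$. For a constant $\tau$ chosen below, set
$$A=(I-\hat v\hat v^\top)\tilde A+\hat vy^\top,\qquad B=B_0+\tau\sqrt r\,[P,0].$$
Without the conditioning and the shift, $(A,B)$ would have its true law. Hence, given any initialisation,
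$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cr+\tau^2L_\psi^2r/2.\tag{3}$$

*Good events.* If $r/n$ is small enough, the following hold with probability tending to one as $n\to\infty$:

- **(a)** $\|M\|,\|A\|\le3\sqrt n$, and $\|e_x\|\le2\sqrt n$ for all $x$.
- **(b)** $\|P^\top\Phi_x(G\omega/\sqrt n)-F(\omega,x)\|\le\epsilon/7$ for all $\omega\in S^p$ and all $x$.
- **(c)** $\|s_0-e_\star/\sqrt n\|\le\eta$. For all unit $\kappa$, we have $\|A_{[p]}\kappa\|\ge\sqrt n/2$ and $\|\operatorname{unit}(A_{[p]}\kappa)-G(\kappa,0)/\sqrt n\|\le\eta$.

Item (a) follows from F1. Item (b) follows from the law of large numbers on a finite net, together with Lipschitz continuity in $\omega$. Item (c) follows from $G^\top G/n\to I$ and $\|A_{[p]}-\tilde A_{[p]}\|\le1.1\sqrt r+\|\tilde A_{[p]}^\top\hat v\|$.

By (b) and the choice of $\eta$,
$$\|s-G\omega/\sqrt n\|\le2\eta\quad\Longrightarrow\quad\|P^\top\Phi_x(s)-F(\omega,x)\|\le\epsilon/4.\tag{4}$$

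Apply Lemma 3 with $\mathcal U$ spanned by $v$ and the columns of $A$. The pair $(B_0,m)$ is independent of $(A,M',e,v)$. By F3 and Markov's inequality, there is a constant $\Lambda_1$, independent of $\tau$, such that
$$\sup_{h\in\mathcal H}\big(\|B_0^\top h\|+|m^\top h|\big)\le\Lambda_1\sqrt r\tag{5}$$
fails with probability at most $\delta/4$. For large $n$, (a)–(c) and (5) hold together with probability at least $1-\delta/2$.

*Simulation.* Work on this event, and let $W=M+\sigma AB^\top/\sqrt r$. Take any word, with automaton states $q_t$. We prove by induction that
$$h_t\in\mathcal H,\qquad\|P^\top h_t-\kappa_{q_t}\|\le\epsilon/4.$$
For $t=1$ this follows from Lemma 3, (c) and (4). Assuming it at time $t$, write
$$Wh_t=\sigma\tau A_{[p]}P^\top h_t+\Big(Mh_t+\frac\sigma{\sqrt r}AB_0^\top h_t\Big).$$
The first term has norm at least $\sigma\tau\sqrt n/4$. The bracket has norm at most $3(L+\sigma\Lambda_1)\sqrt n$.

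For a large enough constant $\tau$, two things follow. First, $\|Wh_t\|\ge\Lambda_0\sqrt n$, so Lemma 3 gives $h_{t+1}\in\mathcal H$. Second, $s_t$ is within $\eta$ of $\operatorname{unit}(A_{[p]}\kappa)$, where $\kappa=\operatorname{unit}(P^\top h_t)$ is within $\epsilon/2$ of $\kappa_{q_t}$. Now (c) and (4) complete the induction.

The output is the sign of
$$\hat v^\top Wh_t=\sigma\tau\,y_{[p]}^\top P^\top h_t+m^\top h_t+\frac\sigma{\sqrt r}y^\top B_0^\top h_t.$$
Our choices give $\ell(q_t)\,y_{[p]}^\top P^\top h_t\ge\sqrt r/3$. The other two terms total at most $(1+2\sigma)\Lambda_1\sqrt r$ in absolute value. Enlarging $\tau$ if necessary makes $W$ exact.

*Removing the planting.* By Markov's inequality, $\mathbb Q(W\text{ is exact}\mid M,e,v)\ge1/2$ with probability at least $1-\delta$. For these initialisations, (3) and F4 give $\mathbb P_E(W\text{ is exact})\ge e^{-Cr}$. ∎

## Appendix D: The Rank-One Update

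Throughout this appendix, Assumption 1 holds and the task is recall with the tied readout and odd $T$. Limits are in probability as $n\to\infty$, uniformly in $T$. Put
$$g=\Phi_+(s_0)-\Phi_-(s_0).$$
Let $H$ be the matrix whose columns are $\Phi_\pm(s_0)$, followed by $\Phi_x(\pm\hat a)$ for $x\in\mathcal X_0$. Put $\zeta=H^\top b$, with corresponding coordinates $\zeta_\pm$ and $\zeta_{x,\pm}$.

By the law of large numbers, $\Gamma_n:=H^\top H$ converges to the Gram matrix $\Gamma$ of the variables
$$\phi(\gamma Z_\star+Z_\pm),\qquad\phi(\pm\gamma Z_a+Z_x),$$
where the $Z$'s are independent standard normals. By Lemma 4, $\Gamma$ is nonsingular. It is also invariant under swapping its first two indices.

**Lemma 5 (Mean Update Without the Base).** *There are numbers $c_T\in[c,C]$ such that*
$$\big\|\mathbb E_{a,b}[ab^\top f(ab^\top)]-c_T\hat vg^\top\big\|\to0.$$

*Proof.* Define
$$\iota=\frac{\operatorname{sign}\zeta_+-\operatorname{sign}\zeta_-}2,\qquad\lambda=\frac1{|\mathcal X_0|}\sum_{x\in\mathcal X_0}\frac{\operatorname{sign}\zeta_{x,+}-\operatorname{sign}\zeta_{x,-}}2.$$
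Averaging (2) over the word gives $\mathbb E[x_1y_1]=\iota$ and $\mathbb E[x_1y_{t+1}]=\lambda\,\mathbb E[x_1y_t]$. So whenever $\Gamma_n$ is nonsingular, almost surely
$$f(ab^\top)=\operatorname{sign}(v^\top a)\,F_T(\zeta),\qquad F_T=\iota\lambda^{T-1}.$$
Gaussian regression gives
$$\mathbb E_b[bF_T(\zeta)]=H\,\Gamma_n^{-1}\,\mathbb E_{\zeta\sim\mathcal N(0,\Gamma_n)}[\zeta F_T(\zeta)].$$
The vector multiplying $H$ is continuous in $\Gamma_n$ at $\Gamma$, uniformly in $T$, because $|F_T|\le1$.

Swapping $\zeta_+$ and $\zeta_-$ preserves $\mathcal N(0,\Gamma)$ and negates $F_T$. Under this law, therefore, $\mathbb E[\zeta F_T]=\mu_T(1,-1,0,\dots,0)^\top$. Since $T-1$ is even,
$$\mu_T=\tfrac12\mathbb E\big[|\zeta_+-\zeta_-|\,|\iota|\,\lambda^{T-1}\big]\ge\tfrac12\mathbb E\big[|\zeta_+-\zeta_-|\,|\iota|\,\mathbf 1\{\lambda=1\}\big]>0.$$
The lower bound does not depend on $T$, and $\mu_T\le C$.

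The vector $(1,-1,0,\dots,0)^\top$ is an eigenvector of $\Gamma$, with eigenvalue $b_1:=\Gamma_{11}-\Gamma_{12}>0$. Consequently
$$\xi(a):=\mathbb E_b[b\,f(ab^\top)]-\operatorname{sign}(v^\top a)\,\frac{\mu_T}{b_1}\,g$$
tends to zero in norm. It also does so in $L^2$, since $\|\mathbb E_b[bf]\|\le1$ and $\|g\|$ has bounded moments. Finally,
$$\|\mathbb E_a[a\,\xi(a)^\top]\|^2\le\mathbb E_a\|\xi(a)\|^2,\qquad\mathbb E_a[a\operatorname{sign}(v^\top a)]=\sqrt{2/\pi}\,\hat v.$$
The claim follows with $c_T=\sqrt{2/\pi}\,\mu_T/b_1$. ∎

**Lemma 6 (Restoring the Base).** *For each $\eta>0$ there is $C$ such that the following holds for $n,\sigma\ge C$. With probability at least $1-\eta$ over $(M,e,a,b)$, the matrices $M+\sigma ab^\top$ and $ab^\top$ give the same output on every recall word.*

*Proof.* Apply Lemma 3 with $\mathcal U=\operatorname{span}(a,v)$. By F3, the set
$$\mathcal D=\{u+\theta M'h/\sqrt n:\ u\in\mathcal U,\ \|u\|\le1,\ \theta\in[0,1],\ h\in\mathcal H\}$$
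has width at most $C$. Both $\mathcal H$ and $\mathcal D$ are independent of $(b,m)$.

For small enough $\beta>0$ and large $n$, the following hold with probability at least $1-\eta/2$:
$$\|M\|\le3\sqrt n,\qquad\max_x\|e_x\|\le2\sqrt n,\qquad\|a\|\ge\sqrt n/2,$$
$$\min_j|\zeta_j|\ge2\beta,\qquad|\hat v^\top a|\ge\beta,\qquad\sup_{h\in\mathcal H}|m^\top h|\le1/\beta.$$
Next choose $\epsilon>0$ small. By F3 and Markov's inequality, except with probability $\eta/2$,
$$\sup_{u\in\epsilon\mathcal D}\big|b^\top\big(\Phi_x(\pm\hat a+u)-\Phi_x(\pm\hat a)\big)\big|\le\beta\quad\text{for all }x\text{ and both signs}.\tag{6}$$

Run $W=M+\sigma ab^\top$, and let $y_t$ be the signs from (2). We claim that $h_t\in\mathcal H$ and $y_tb^\top h_t\ge\beta$ for all $t$. This holds at $t=1$. If it holds at $t$, then
$$Wh_t=\Lambda y_t\hat a+Mh_t,\qquad\Lambda\ge\sigma\beta\sqrt n/2,\qquad\|Mh_t\|\le3L\sqrt n.$$
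For large $\sigma$, Lemma 3 gives $h_{t+1}\in\mathcal H$, and
$$s_t-y_t\hat a=\Big(\frac\Lambda{\|Wh_t\|}-1\Big)y_t\hat a+\frac{m^\top h_t}{\|Wh_t\|}\hat v+\frac{M'h_t}{\|Wh_t\|}\in\epsilon\mathcal D.$$
By (6), $b^\top h_{t+1}$ is within $\beta$ of $\zeta_{x_{t+1},y_t}$. This proves the claim at $t+1$.

Finally, $\hat v^\top Wh_t=\sigma(\hat v^\top a)(b^\top h_t)+m^\top h_t$ has sign $\operatorname{sign}(v^\top a)\,y_t$ once $\sigma>\beta^{-3}$. ∎

**Proof of Theorem 3.** Fix a small $\epsilon>0$. Let $\Delta=\sigma\hat g_{\rm LR}$, and let $\Delta_0$ be the expectation in Lemma 5.

*The update is nearly rank one.* For unit $u,u'$ we have $\mathbb E[(u^\top a)^2(u'^\top b)^2]=1$. By Cauchy–Schwarz,
$$\|\Delta-\Delta_0\|\le2\,\mathbb P_{a,b}\big(f(M+\sigma ab^\top)\ne f(ab^\top)\big)^{1/2}.$$
Lemma 6 and Markov's inequality make this at most $\epsilon$ with probability at least $1-\delta/4$, for large $\sigma$ and $n$.

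Given the initialisation, the variables $R_i(u^\top a_i)(u'^\top b_i)$ are independent, with bounded sub-exponential norms. By F2, if $N\ge Cn$ then
$$\Big\|\frac1N\sum_iR_ia_ib_i^\top-\Delta\Big\|\le\epsilon$$
except with probability $2e^{-n}$. Also $\|M\|/\alpha\le\epsilon$ when $\|M\|\le3\sqrt n$ and $\alpha\ge3\sqrt n/\epsilon$.

Combining these bounds with Lemma 5, with probability at least $1-\delta/2$,
$$\|\Delta-c_T\hat vg^\top\|\le2\epsilon,\qquad\|M_1/\alpha-c_T\hat vg^\top\|\le4\epsilon.\tag{7}$$
Since $\|g\|^2\to2b_1>0$, the first inequality gives $\|\Delta\|_F\ge c$.

*The updated network holds the bit.* Let
$$V=\frac{Z_+-Z_-}{\sqrt2},\qquad D=\phi(\gamma Z_\star+Z_+)-\phi(\gamma Z_\star+Z_-),\qquad\bar\phi(t)=\mathbb E\phi(t+Z).$$
The law of large numbers and the symmetry between $Z_+$ and $Z_-$ give
$$g^\top\Phi_\pm(s_0)\to\pm b_1,\qquad g^\top\Phi_x(\pm\hat v)\to\pm b_2\quad(x\in\mathcal X_0),$$
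where
$$b_2=\tfrac12\mathbb E\big[D\,(\bar\phi(\gamma V)-\bar\phi(-\gamma V))\big].$$
Here $DV\ge0$, the variable $D$ is not almost surely zero, and $\bar\phi$ is strictly increasing. Hence $b_2>0$.

Put $b_*=\min(b_1,b_2)$. Work on the event that (7) holds, that the limits above are accurate to $b_*/4$, and that all $\|e_x\|\le2\sqrt n$. For large $n$ it has probability at least $1-\delta$. On it, $\|g\|\le4$ and $x_1g^\top h_1\ge b_*/2$.

Whenever $x_1g^\top h_t\ge b_*/2$, (7) gives
$$\|s_t-x_1\hat v\|\le\frac{16\epsilon L}{c_Tb_*}.$$
Choose $\epsilon$, independently of $n$ and $T$, so that the right side is below $\min(1,b_*/(16\gamma))$. Then the output at time $t$ is $x_1$. Moreover, Lipschitz continuity gives $x_1g^\top h_{t+1}\ge b_*/2$ for every filler. By induction, $M_1$ is correct on every recall word of every length. ∎
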